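# Data-Driven Combinations That Asymptotically Beat the Optimal Bandwidth When the Bias Rate Is Stable but Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear combination of kernel estimators can have a smaller asymptotic mean square error than the estimator at the optimal bandwidth. Kotlyarova, Schafgans and Zinde-Walsh proved this for bias rates up to two, using bandwidths and weights that depend on the unknown distribution. We obtain the gain from the data, for any bias rate. Under their assumptions on bias and variance, and given an oversmoothed starting bandwidth, a stopping rule produces a two-bandwidth combination whose exact mean square error is eventually below any prescribed fraction of that at the optimal bandwidth. This holds for local estimators, and for average estimators whose optimal rate is slower than root-$N$. The rule estimates no variance, and only two moments are needed. If the remainder of the bias is smaller than its leading term by a known power of the bandwidth, the rate of convergence improves too. For density estimation at a point we show that a fixed factor is the limit: no estimator makes the ratio of errors tend to zero at every density that satisfies the original assumptions.

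***Keywords:*** Nonparametric estimation, combined estimator, unknown smoothness, extrapolation, superefficiency.

JEL Classification: C14.

## 1. Introduction

The accuracy of a kernel estimator is usually judged against the bandwidth that best balances squared bias and variance. That bandwidth depends on the rate $h^v$ at which the bias vanishes. With enough smoothness $v$ is the order of the kernel. Otherwise it is a feature of the distribution, and the researcher does not know it.

Kotlyarova, Schafgans and Zinde-Walsh (KSZ, 2011), extending Schafgans and Zinde-Walsh (2010), showed that this benchmark can be beaten. Their Theorem 2 states that for $v\le2$ some linear combination of oversmoothed estimators has a smaller trace of asymptotic mean square error (MSE) than the optimal single estimator. The combination depends on $v$ and on the optimal bandwidth. They estimate these quantities, following Woodroofe (1970), but give no risk bound for the estimator that results. KSZ (2016) also present an existence theorem together with a finite sample study, and KSZ (2021) survey the approach.

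When $v$ is known, large gains are easy to obtain. The generalized jackknife of Schucany and Sommers (1977) cancels the leading bias, after which oversmoothing reduces the variance; see Cattaneo, Crump and Jansson (2013) for average derivatives. Mynbaev et al. (2014) make the bias constant of a density estimator arbitrarily small at bounded variance. Lam, Zhang and Zhang (2019) give weights that beat a conventional simulation estimator whatever the bias and variance constants. These constructions all take the order of the bias as given. Rigollet and Tsybakov (2007) and Chernova, Lavancier and Rochet (2018) analyse estimated weights, but for the integrated error of density estimators.

In this paper we treat unknown $v$ and make three contributions, each requiring an oversmoothed starting bandwidth where our estimator is used.

First, under the assumptions of KSZ and without the restriction $v\le2$, a data-driven combination reduces the exact MSE by any prescribed factor in large samples. This covers local estimators, and average estimators whose optimal rate is slower than root-$N$. No distributional approximation, independence, higher moment or variance estimator is used.

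Second, the same theorem gives a faster rate when the relative remainder of the bias is $o(h^\rho)$ for a known $\rho>0$. For local estimators there is no logarithmic penalty for not knowing $v$.

Third, for a density at a point we show that both results are sharp. The risk can be made an arbitrarily small fixed multiple of the benchmark at every density in the class, but it cannot be made of smaller order at all of them.

Several ingredients are borrowed. Our weights are a truncated form of Aitken's (1926) extrapolation, and bias correction with an estimated exponent is familiar in extreme value theory (Feuerverger and Hall, 1999). Comparing estimates along a grid of bandwidths goes back to Lepski (1990). Doing so without a noise level is the idea of quasi-optimality, for which Bauer and Reiß (2008) prove an average case bound by a constant multiple of the oracle risk. Our rule instead measures changes in the *extrapolated* estimates against changes in the original ones, and this takes the risk below the oracle's. The gain is a form of superefficiency at every point, as studied by Brown, Low and Zhao (1997) and Cai and Low (2005). Our lower bound is a result of their type, proved within a class where the leading bias term is prescribed. Its change of measure follows Brown and Low (1996).

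Section 2 states the assumptions and Section 3 defines the estimator. Section 4 bounds its risk, and Section 5 shows that the bound cannot be improved in order. Proofs are in the Appendix.

## 2. Notation and assumptions

Fix a kernel $K$ of order $v(K)$. Let $\hat\delta_N(h)$, $h>0$, be estimators of a vector $\delta_0$, with bias $b_N(h)$. The Euclidean norm is $|\cdot|$, so that $E|\hat\delta_N(h)-\delta_0|^2$ is the trace of the MSE. For constants $S>0$, $\omega>0$ and $d\ge1$ put
$$\sigma_N^2(h)=S N^{-\omega}h^{-d}.$$
Our $v$ and $d$ are the $\bar v$ and $d(k)$ of KSZ.

We call the following consequences of their Assumptions 1 and 2 the *KSZ conditions*.

- There are $0<v\le v(K)$, $B\ne0$ and $\zeta_L\ge0$ such that $h^{-v}b_N(h)\to B$ whenever $h=O(N^{-\zeta})$ with $\zeta>\zeta_L$.
- Whenever $h\to0$ and $N^\omega h^d\to\infty$, the trace of the variance is $(1+o(1))\sigma_N^2(h)$ for a *local* estimator. For an *average* estimator it has an additional term $O(N^{-1})$.

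The optimal bandwidth $h^{opt}$ minimizes $|B|^2h^{2v}+\sigma_N^2(h)$. It is proportional to $N^{-\eta}$, where $\eta=\omega/(2v+d)$.

We work in a more general setting. A *gauge* is a nondecreasing function $\phi:(0,1]\to(0,1]$ such that $\phi(h)/h^\rho$ is nonincreasing for some $\rho\ge0$. It expresses what is known about the remainder of the bias. The main examples are $\phi\equiv1$, with $\rho=0$, and $\phi(h)=h^\rho$.

Let $h_0=h_0(N)\le1$ be a nonrandom starting bandwidth chosen by the researcher. Let $h^*=h^*(N)$ be a nonrandom competing bandwidth, which may depend on the distribution. Write $\mathcal H_N=[h^*/16,h_0]$, and let $e_N$ denote a sequence tending to zero.

**Assumption 1.** *There is $v>0$ such that*
$$|b_N(ch)-c^vb_N(h)|\le e_N\,\phi(h)\,|b_N(h)|$$
*whenever $1/8\le c\le1$ and $h,ch\in\mathcal H_N$.*

With $\phi\equiv1$ this allows the bias of the KSZ conditions. It also allows biases such as $Bh^v\log(1/h)$, which those conditions exclude.

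**Assumption 2.** *There are a random vector $\Lambda_N$ and a number $\gamma_N\ge0$, neither depending on $h$, such that $\xi_N(h)=\hat\delta_N(h)-\delta_0-b_N(h)-\Lambda_N$ satisfies*
$$E|\xi_N(h)|^2\le(1+e_N)\sigma_N^2(h)+\gamma_N,\qquad h\in\mathcal H_N.$$

For local estimators we take $\Lambda_N=0$ and $\gamma_N=0$. For average estimators we may take $\Lambda_N=0$ and $\gamma_N=O(N^{-1})$. Alternatively, $\Lambda_N$ can be the sample mean of the influence function, with a correspondingly smaller $\gamma_N$. Dependence across bandwidths is unrestricted.

**Assumption 3.** *$\log(1/h^*)=O(\log N)$ and $(\log N)^{2/d}\,h^*/h_0\to0$.*

Thus $h_0$ oversmooths. KSZ need such a bandwidth too, in order to estimate $v$.

The benchmark is
$$R_N=\phi(h^*)^2|b_N(h^*)|^2+\sigma_N^2(h^*).$$
For $\phi\equiv1$ it is the bandwidth dependent part of the competitor's MSE. In general it is what that part would be if the competitor's bias were multiplied by $\phi(h^*)$.

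## 3. Combined estimator: construction

Let $N\ge3$ and fix a tolerance $\tau\in(0,1]$. For $j\ge0$ define
$$h_j=2^{-j}h_0,\qquad Y_j=\hat\delta_N(h_j),\qquad D_j=Y_j-Y_{j+1},\qquad T_j(t)=(1-t)Y_j+tY_{j+1}.$$
If the bias were exactly $Bh^v$, it would be removed by the weight
$$a=(1-2^{-v})^{-1}>1.$$

We estimate $a$ by the weight that makes the combination least sensitive to halving the bandwidth. For $L\ge1$, let $t_j(L)$ be the smallest minimizer of $|T_j(t)-T_{j+1}(t)|$ over $t\in[1,L]$. Explicitly, it is
$$\frac{D_j'(D_j-D_{j+1})}{|D_j-D_{j+1}|^2}$$
truncated to $[1,L]$, and it equals 1 if the denominator vanishes. Put
$$A=2\,t_0(\log N),\qquad \tilde T_j=T_j\big(t_j(A)\big).$$

Let $J$ be the first $j\in\{0,\dots,N-1\}$ at which at least one of the following inequalities fails, with $J=N$ if neither ever fails:
$$|D_{j+1}|\le(1-1/A)\,|D_j|,\tag{1}$$
$$|\tilde T_{j+1}-\tilde T_j|\le\tau\,\phi(h_j)\,|D_j|.\tag{2}$$
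The combined estimator is
$$\tilde\delta_N=\tilde T_J.$$

It combines two of the original estimators with weights that sum to one. Its only inputs, besides those estimators, are $h_0$, $\tau$ and $\phi$.

The two tests guard against the two possible mistakes. If the rule stops while the bias is still large, then the noise must have been large, and the error is bounded by that noise. If the rule continues too long, then (1) and (2) force the later changes to form a small geometric series, however noisy the later estimators are. This is why two moments suffice.

## 4. Asymptotic superiority of the combined estimator

**Theorem 1.** *Let Assumptions 1–3 hold, fix $\tau\in(0,1]$, and put $s=v+\rho$. There is a constant $C$, not depending on $N$, such that for all large $N$*
$$E|\tilde\delta_N-\delta_0-\Lambda_N|^2\le 4000\cdot16^d\,a^{8s/(2s+d)}\,\tau^{2d/(2s+d)}\,R_N+C\gamma_N\log^2N.\tag{3}$$

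**Proof.** See Appendix. ■

The coefficient of $R_N$ tends to zero with $\tau$ and involves neither $B$ nor $S$. The first corollary is the direct counterpart of Theorem 2 of KSZ.

**Corollary 1.** *Suppose the KSZ conditions hold, and that the estimator is local, or is an average estimator with $2v\eta<1$. Take $\phi\equiv1$ and $h_0=N^{-\zeta}$ with $\zeta_L<\zeta<\eta$. Then*
$$\limsup_{N\to\infty}\frac{E|\tilde\delta_N-\delta_0|^2}{E|\hat\delta_N(h^{opt})-\delta_0|^2}\le 4000\cdot16^d\exp(12)\,\tau^{2d/(2v(K)+d)}.$$
*Hence, for every $\varepsilon>0$, a tolerance depending only on $\varepsilon$, $d$ and $v(K)$ makes this limit at most $\varepsilon$ for all such distributions.*

**Proof.** See Appendix. ■

Any $\zeta<\omega/(2v(K)+d)$ satisfies $\zeta<\eta$. For sample means and U-statistics the bias does not depend on $N$, so the lower limit $\zeta_L$ can be taken to be zero. The starting bandwidth then requires no knowledge of the distribution.

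KSZ allow each coordinate its own optimal bandwidth, and assume that every coordinate of $B$ is nonzero. In that setting, running our rule on each coordinate separately and summing gives the same bound against the coordinatewise optimum.

A vanishing gauge improves the rate.

**Corollary 2.** *Let $\rho>0$, $s=v+\rho$, $h^*=N^{-\omega/(2s+d)}$, and $h_0=N^{-\zeta}$ with $0<\zeta<\omega/(2s+d)$. Suppose that the variance satisfies the KSZ conditions, and that $b_N(h)=Bh^v+o(h^{v+\rho})$ uniformly on $\mathcal H_N$, with $B\neq0$. With $\phi(h)=h^\rho$, a local estimator gives*
$$E|\tilde\delta_N-\delta_0|^2=O\big(N^{-2s\omega/(2s+d)}\big).$$
*For an average estimator the same bound holds with an additional term $O(N^{-1}\log^2N)$.*

**Proof.** See Appendix. ■

The optimal single bandwidth attains only $N^{-2v\omega/(2v+d)}$. The combined estimator reaches the rate of smoothness $v+\rho$ without being told $v$.

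For average estimators with $2v\eta\ge1$, a parametric term is present at first order, and KSZ compare the bandwidth dependent terms. Our rule uses only differences of estimators, so $\Lambda_N$ passes through it unchanged. Theorem 1 then reduces the second moment of the rest of the error to any fraction of $R_N$, provided that $\gamma_N\log^2N=o(R_N)$. This is an extra condition, and we make no second-order claim for the data-driven estimator without it.

With nonrandom weights no such condition is needed for the comparison that KSZ make. For any $v>0$ and $\lambda\ge1$, the jackknife
$$(1-a)\hat\delta_N(2\lambda h^{opt})+a\hat\delta_N(\lambda h^{opt})$$
has no leading bias. By the triangle inequality, its bandwidth dependent variance is asymptotically at most $(2a-1)^2\lambda^{-d}$ times that at $h^{opt}$.

## 5. Limits of the gain from combining

In the jackknife just described, $\lambda$ can grow slowly enough that the ratio of errors tends to zero. The admissible speed depends on the distribution, however. We now show that no estimator can achieve a vanishing ratio for all distributions at once.

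Let $x_1,\dots,x_N$ be i.i.d. with density $f$ on $R^k$. Let $\delta_0=f(0)$ and
$$\hat\delta_N(h)=(Nh^k)^{-1}\sum_{i=1}^N K(x_i/h),$$
where $K$ is bounded, vanishes outside the unit ball and integrates to one. Here $\omega=1$ and $d=k$.

Fix $v>0$ and a gauge $\phi$. Let $f_0$ be a density that is continuous at 0 and satisfies $f_0\ge2c_0>0$ on a closed ball $V$, centred at 0 and of radius at most one. Suppose that its bias is
$$Bh^v+o\big(h^v\phi(h)\big),\qquad B\ne0.\tag{4}$$
For example, if $K\ge0$ we may take $f_0(x)=c+c'|x|^v$ on $V$, with $c,c'>0$.

Write $v=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. Let $\|g\|_v$ be the Hölder norm: the largest supremum of the derivatives of order at most $m$, plus the largest $\alpha$-Hölder constant of those of order $m$. Functions that vanish outside $V$ and have finite norm
$$\|g\|=\|g\|_v+\sup_{x\in V,\,x\ne0}\frac{|g(x)-g(0)|}{|x|^v\phi(|x|)}$$
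form a Banach space. Let $G$ be the closure in this space of the infinitely differentiable functions that are constant near 0 and integrate to zero. Define
$$\mathcal F=\{f_0+g:\ g\in G,\ \|g\|<c_0\},$$
with the distance given by $\|\cdot\|$.

For large $N$, let $\bar h_N$ solve $Nh^{2v+k}\phi(h)^2=1$, and put $r_N=\bar h_N^{\,v}\phi(\bar h_N)$.

**Theorem 2.** *Every $f\in\mathcal F$ is a density whose bias satisfies (4) with the same $v$ and $B$. Moreover:*

*(a) For each $\varepsilon>0$ there is $\tau$ such that the combined estimator with $h_0=1/\log N$ satisfies*
$$\limsup_N r_N^{-2}E_f(\tilde\delta_N-f(0))^2\le\varepsilon\quad\text{for every }f\in\mathcal F.$$

*(b) Let $\theta_N$ be any estimators, possibly depending on $f_0$, $v$ and $\phi$, such that $\theta_N-f(0)=O_p(r_N)$ at every $f\in\mathcal F$. Then the set*
$$\mathcal D=\Big\{f\in\mathcal F:\ \liminf_N r_N^{-2}E_f(\theta_N-f(0))^2=0\Big\}$$
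*is nowhere dense in $\mathcal F$. In particular, no estimator has MSE $o(r_N^2)$ at every $f\in\mathcal F$.*

**Proof.** See Appendix. ■

For $\phi\equiv1$ and $v\le v(K)$, the densities in $\mathcal F$ satisfy the KSZ conditions, and $r_N^2$ is the order of the MSE at $h^{opt}$. So the $\varepsilon$ of Corollary 1 cannot be replaced by zero, by a linear combination or by any other estimator. For $\phi(h)=h^\rho$, the theorem shows that the rate in Corollary 2 is the best possible in this model.

Part (b) also shows the price of ambition. An estimator that gains a diverging factor on a dense subset of $\mathcal F$ must lose the rate $r_N$ at some other density in $\mathcal F$.

## 6. Conclusions

For local estimators, and for average estimators that converge more slowly than root-$N$, the advantage of non-convex combinations survives estimation of the weights and bandwidths. Given a stable bias rate and an oversmoothed starting point, a rule based on differences of estimates improves on the optimal bandwidth by any fixed factor. In general, a larger gain requires information about the remainder of the bias.

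These results are asymptotic at a fixed distribution. The constants are large and have not been optimized, and a smaller tolerance may need a larger sample before the bound applies. We make no claim about performance in small samples.

## 7. Appendix

Theorem 1 rests on an inequality that holds for every realization of the data. Write $q=2^{-v}$, so that $1-q=1/a$. Write also $\kappa_i=\tau\phi(h_i)$, a nonincreasing sequence in $(0,1]$.

**Lemma 1.** *Let $\log N\ge a$ and $0\le j\le N$. Suppose that $Y_i=\delta+b_i+\xi_i$ for $0\le i\le j+3$, where*
$$|b_{i+l}-q^lb_i|\le\frac{\kappa_i|b_i|}{176a^3},\qquad 0\le i\le j,\quad l=1,2,3.$$
*Put $Z_i=\max_{0\le n\le i+3}|\xi_n|$. Then*
$$|\tilde\delta_N-\delta|\le4\kappa_j|b_j|+44a^2Z_j+300a^2Z_0\log N.$$

**Proof.** For $i\le j$ let $U_i=\max_{0\le l\le3}|Y_{i+l}-\delta-q^lb_i|$. Then
$$U_i\le Z_i+\frac{\kappa_i|b_i|}{176a^3},\tag{A.1}$$
and consequently
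$$U_i\ge\frac{\kappa_i|b_i|}{88a^3}\quad\text{implies}\quad U_i\le2Z_i.\tag{A.2}$$

*Step 1: the estimated weights.* For $t\ge1$ and $l=0,1,2$, the definition of $U_i$ gives
$$|D_{i+l}-q^lb_i/a|\le2U_i,\qquad |T_{i+l}(t)-\delta-q^l(1-t/a)b_i|\le2tU_i.\tag{A.3}$$
Hence, for $l=0,1$,
$$\big|T_{i+l}(t)-T_{i+l+1}(t)-q^l(1-t/a)b_i/a\big|\le4tU_i.$$
In particular, $|T_{i+l}(a)-T_{i+l+1}(a)|\le4aU_i$. If $L\ge a$, the minimizer $t=t_{i+l}(L)$ does at least as well as $a$. Therefore
$$q^l\,|1-t/a|\,|b_i|\le4a(a+t)U_i,\qquad t=t_{i+l}(L),\quad l=0,1.\tag{A.4}$$

*Step 2: movement before stopping.* Both (1) and (2) hold at every index below $J$. So for $i\le J$,
$$|\tilde T_J-\tilde T_i|\le\kappa_i|D_i|\sum_{n\ge0}(1-1/A)^n=A\kappa_i|D_i|.\tag{A.5}$$

*Step 3: a noisy start.* Suppose that $U_0\ge|b_0|/(28a^2)$. By (A.2), $U_0\le2Z_0$, and so $|b_0|\le56a^2Z_0$. Hence $|Y_0-\delta|\le57a^2Z_0$ and, by (A.3), $|D_0|\le60aZ_0$.

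We have $\tilde T_0=Y_0-t_0(A)D_0$ and $t_0(A)\le A\le2\log N$. Thus (A.5) gives
$$|\tilde T_J-\delta|\le|Y_0-\delta|+2A|D_0|\le300a^2Z_0\log N,$$
and the lemma holds in this case.

From now on suppose that $U_0<|b_0|/(28a^2)$. Put $y=t_0(\log N)/a$. By (A.4), $|1-y|\le(1+y)/7$, so $3/4\le y\le4/3$. It follows that
$$3a/2\le A\le3a.$$
Applying (A.4) with $L=A$, and then (A.3), we obtain for all $i\le j$
$$|\tilde T_{i+l}-\delta|\le16a^2U_i+6aU_i\le22a^2U_i,\qquad l=0,1.\tag{A.6}$$

*Step 4: stopping early.* Suppose that $J<j$. We first show that both tests are passed at any $i\le j$ for which $U_i\le\kappa_i|b_i|/(88a^3)$.

For (1), note that $1-1/A\ge q+1/(3a)$ and that $q+1/(3a)\le1$. By (A.3),
$$(1-1/A)|D_i|-|D_{i+1}|\ge\Big(q+\frac1{3a}\Big)\Big(\frac{|b_i|}a-2U_i\Big)-\frac{q|b_i|}a-2U_i\ge\frac{|b_i|}{3a^2}-4U_i\ge0.$$

For (2), (A.3) gives $|D_i|\ge|b_i|/(2a)$. By (A.6),
$$|\tilde T_{i+1}-\tilde T_i|\le44a^2U_i\le\frac{\kappa_i|b_i|}{2a}\le\kappa_i|D_i|.$$

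Since $J<N$, one of the tests fails at $J$. Hence $U_J>\kappa_J|b_J|/(88a^3)$. By (A.2) and (A.6),
$$|\tilde T_J-\delta|\le44a^2Z_J\le44a^2Z_j.$$

*Step 5: stopping late.* Suppose that $J\ge j$. By (A.6), (A.5) and (A.3),
$$|\tilde T_J-\delta|\le22a^2U_j+3a\kappa_j\Big(\frac{|b_j|}a+2U_j\Big)\le3\kappa_j|b_j|+28a^2U_j.$$
By (A.1), this is at most $4\kappa_j|b_j|+28a^2Z_j$. ■

**Proof of Theorem 1.**

Let $\lambda=(a^2/\tau)^{2/(2s+d)}\ge1$, so that
$$\mu:=\tau\lambda^s=a^2\lambda^{-d/2}=a^{4s/(2s+d)}\tau^{d/(2s+d)}.$$
By Assumption 3, $\lambda h^*\le h_0$ for large $N$. Choose $j$ with $\lambda h^*/2<h_j\le\lambda h^*$. Then $j=O(\log N)$, and $h_0,\dots,h_{j+3}$ all lie in $\mathcal H_N$.

For large $N$ we have $j\le N$, $\log N\ge a$ and $e_N\le\tau/(176a^3)$. By Assumption 1, Lemma 1 then applies with
$$\delta=\delta_0+\Lambda_N,\qquad b_i=b_N(h_i),\qquad \xi_i=\xi_N(h_i).$$
We bound its three terms.

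The ratio $h_j/h^*$ lies in $(1/2,\lambda]$. Applying Assumption 1 a bounded number of times gives $|b_j|\le(1+o(1))\lambda^v|b_N(h^*)|$. Also $\phi(h_j)\le\phi(\lambda h^*)\le\lambda^\rho\phi(h^*)$. Thus
$$\kappa_j|b_j|\le(1+o(1))\,\mu\,\phi(h^*)|b_N(h^*)|.$$

Next, bound the squared maximum by a sum. Since $d\ge1$, the geometric sum of variances is at most twice its last term. As $h_{j+3}>\lambda h^*/16$, Assumption 2 gives
$$EZ_j^2\le\sum_{i=0}^{j+3}E|\xi_i|^2\le2(1+e_N)16^d\lambda^{-d}\sigma_N^2(h^*)+(j+4)\gamma_N.$$

In the same way, $EZ_0^2\le2(1+e_N)8^d\sigma_N^2(h_0)+4\gamma_N$. By Assumption 3, $\sigma_N(h_0)\log N=o(\sigma_N(h^*))$.

Minkowski's inequality now yields
$$\big(E|\tilde\delta_N-\delta_0-\Lambda_N|^2\big)^{1/2}\le(1+o(1))\,\mu\,\Big\{4\phi(h^*)|b_N(h^*)|+44\sqrt2\cdot4^d\sigma_N(h^*)\Big\}+O\big(\gamma_N^{1/2}\log N\big).$$
By the Cauchy–Schwarz inequality, the square of the expression in braces is at most
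$$(16+3872\cdot16^d)R_N\le3873\cdot16^dR_N.$$
Squaring, and using $(x+y)^2\le1.01x^2+101y^2$, gives (3). ■

**Proof of Corollaries 1 and 2.**

For Corollary 1 take $h^*=h^{opt}$, so that Assumption 3 holds. The KSZ conditions apply along every sequence of bandwidths in $\mathcal H_N$, and hence uniformly on $\mathcal H_N$. This gives Assumption 1 with $\phi\equiv1$. It also gives Assumption 2 with $\Lambda_N=0$, and with $\gamma_N=0$ for local estimators and $\gamma_N=O(N^{-1})$ for average ones.

Here $R_N$ is of exact order $N^{-2v\eta}$. In both cases considered, therefore,
$$\gamma_N\log^2N=o(R_N),\qquad E|\hat\delta_N(h^{opt})-\delta_0|^2=(1+o(1))R_N.$$
Finally,
$$v\log a\le v(a-1)=\frac{v}{2^v-1}\le\frac1{\log2},$$
so that $a^{8v/(2v+d)}\le\exp(12)$. Since $\tau\le1$ and $v\le v(K)$, the claim follows from (3).

For Corollary 2, we have $b_N(ch)-c^vb_N(h)=o(h^{v+\rho})$ and $|b_N(h)|\ge|B|h^v/2$, uniformly over the range in Assumption 1. That assumption therefore holds with $\phi(h)=h^\rho$. Assumptions 2 and 3 hold as before, and $R_N=O(N^{-2s\omega/(2s+d)})$. The claim follows from (3). ■

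**Proof of Theorem 2.**

Each $g\in G$ is a limit, in the norm $\|\cdot\|$, of functions that integrate to zero and are constant near 0. So $\int g=0$ and $g(x)-g(0)=o(|x|^v\phi(|x|))$. It follows that each $f\in\mathcal F$ is a density with $f\ge c_0$ on $V$. Since $\phi$ is nondecreasing,
$$\int K(u)\{g(hu)-g(0)\}\,du=o\big(h^v\phi(h)\big),$$
so $f$ satisfies (4).

*Part (a).* Take $h^*=\bar h_N$. The definition of a gauge gives $\phi(1)h^\rho\le\phi(h)\le1$. Hence $\bar h_N$ lies between two negative powers of $N$, and Assumption 3 holds. Assumption 1 follows from (4) and the monotonicity of $\phi$. By continuity of $f$ at 0, Assumption 2 holds with $\Lambda_N=0$, $\gamma_N=0$ and $S=f(0)\int K^2$.

Since $Nr_N^2\bar h_N^k=1$, we have
$$R_N/r_N^2\to B^2+S\le B^2+(f_0(0)+c_0)\int K^2.$$
This bound does not depend on $f$. Part (a) follows from (3) on choosing $\tau$ small.

*Part (b).* Suppose, to the contrary, that $\mathcal D$ is dense in a nonempty open set $O\subset\mathcal F$. For each integer $M\ge1$ define
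$$O_M=\Big\{f\in O:\ P_f\big(|\theta_N-f(0)|>Mr_N\big)>\tfrac12\ \text{ for some }N\ge M\Big\}.$$

The set $O_M$ is open. Indeed, if $f\in O_M$ with a given $N$, the probability still exceeds $1/2$ when $Mr_N$ is slightly increased. Convergence in $\|\cdot\|$ implies convergence of $f(0)$, and convergence in total variation of the law of $N$ observations.

We show that $O_M$ is dense in $O$. Fix $f\in\mathcal D\cap O$. Let $\chi$ be infinitely differentiable and supported in the unit ball, with $\chi=1$ on $\{|x|\le1/2\}$ and $\int\chi=0$. For a fixed $c\ge2$ put
$$g_N(x)=(M+2)\,r_N\,\chi\big(x/(c\bar h_N)\big).$$
For large $N$ this function belongs to $G$. By scaling, and since $r_N\le\bar h_N^{\,v}$,
$$\|g_N\|_v\le(M+2)c^{-v}\|\chi\|_v.$$
The difference $g_N(x)-g_N(0)$ vanishes for $|x|\le c\bar h_N/2$. For larger $|x|$ in $V$ we have $|x|^v\phi(|x|)\ge(c/2)^vr_N$. Therefore
$$\|g_N\|\le(M+2)c^{-v}\big(\|\chi\|_v+2^{v+1}\sup|\chi|\big).$$
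Choosing $c$ large, we can place $f+g_N$ in any given neighbourhood of $f$ within $O$, for all large $N$.

Let $L_N$ be the likelihood ratio of the sample under $f+g_N$ against $f$. Since $\int g_N=0$ and $Nr_N^2\bar h_N^k=1$,
$$E_fL_N^2=\Big(1+\int g_N^2/f\Big)^N\le\exp\Big\{(M+2)^2c^kc_0^{-1}\int\chi^2\Big\}=:I,$$
and $I$ does not depend on $N$.

Let $\mathcal E_N=\{|\theta_N-f(0)|>r_N\}$. As $f\in\mathcal D$, Markov's inequality gives $P_f(\mathcal E_N)\to0$ along a subsequence. Along that subsequence, by the Cauchy–Schwarz inequality,
$$P_{f+g_N}(\mathcal E_N)\le\{I\,P_f(\mathcal E_N)\}^{1/2}\to0.$$
Outside $\mathcal E_N$ we have $|\theta_N-f(0)-g_N(0)|\ge(M+1)r_N$. Hence $f+g_N\in O_M$ for all large $N$ in the subsequence. So $f$ is in the closure of $O_M$, and $O_M$ is dense in $O$.

The set $O$ is open in the complete metric space $f_0+G$. By Baire's theorem, some $f$ belongs to every $O_M$. At this $f$ the sequence $(\theta_N-f(0))/r_N$ is not bounded in probability, contrary to hypothesis. Thus $\mathcal D$ is nowhere dense.

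Finally, an estimator with MSE $o(r_N^2)$ throughout $\mathcal F$ would satisfy the hypothesis of (b) and have $\mathcal D=\mathcal F$, which is impossible. ■
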